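# Bandits on implicit metric spaces: tight regret bounds for known and unknown quality

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Taxonomy MAB problem the arms are the leaves of a known tree, and the algorithm is not told how much the expected payoffs vary within a subtree. Slivkins (2011) obtained regret of order $(cK\log T)^{1/(d+2)}\,T^{1-1/(d+2)}$, where $d$ is the zooming dimension with multiplier $c$, and $K=\frac{\mathtt{deg}}{q}\log|X|$. Here $\mathtt{deg}$ is the degree of the tree, $|X|$ is the number of arms, and $q$ is a lower bound on the *quality* of the taxonomy, which the algorithm must know. We determine the best possible $K$, with and without this knowledge. For known $q$ we achieve $K=O(1/q)$. For every fixed $d>0$ the resulting bound is optimal up to a constant factor, including the $\log T$ term, which confirms Slivkins' conjecture that regret must depend on quality. For unknown $q$ we characterize the attainable guarantees: a single algorithm can achieve $K=O(K_i)$ on instances of quality $2^{-i}$, for all $i$ at once, if and only if $\sum_i 2^i/\sqrt{K_i}$ converges. In particular, $K=O(q^{-2}\log^{2+\alpha}(1/q))$ is attainable for every $\alpha>0$ and unattainable for $\alpha=0$.

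## 1 Introduction

A multi-armed bandit (MAB) algorithm repeatedly picks one of several *arms* and collects a random payoff. Its *regret* is its expected loss relative to always playing the best arm. When arms outnumber rounds, low regret is possible only if observing one arm says something about the others. The Lipschitz MAB problem [9, 1] supplies this information as a known metric in which the expected payoffs are Lipschitz.

Slivkins [15] studied the *Taxonomy MAB problem*, where the algorithm sees only a tree whose leaves are the arms. The ranges of expected payoffs within subtrees, called *widths*, define a metric, but this metric has to be learned. His algorithm `TaxonomyZoom` has the same regret exponent as the zooming algorithm of [9], which is given the metric. It requires a lower bound $q$ on the *quality* of the taxonomy, a measure of how easily widths are detected by random sampling. Its regret also grows with the degree of the tree and the number of arms. A variant that does not need $q$ has a worse exponent [15, Section 5].

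The closest subsequent work is by Bull [2], who extends this approach to infinite trees and products of trees, and proves nearly matching lower bounds in terms of the zooming dimension. He also repairs a gap in the analysis of [15] by imposing a quality condition on more subtrees. His algorithm takes the quality as an input, and its analysis assumes bounds on degree and depth. For a class of continuous payoff functions he obtains $\tilde O(\sqrt T)$ regret without prior information, with constants that depend on the function. Other work on trees addresses simple regret [5], feedback of several fidelities [7], or adversarial losses [3].

We ask how regret must depend on the quality, and what it costs not to know it. We answer both questions up to constant factors. The degree and the number of arms turn out to play no role.

Our algorithm tests subtrees for large width, as in [15]. The new ingredient is the choice of how thoroughly to run each test. The algorithm counts the tests it has run at the current scale, and uses this count in place of the unknown covering number. Our lower bounds hide the optimal arm in a critical branching process, so that reaching it takes a long chain of successful tests.

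Several ideas come from earlier work. The width estimate and the splitting of subtrees are adapted from [15], and elimination in phases is standard [4]. A polynomial price for adaptation, proved by limiting how much an algorithm may explore on easy instances, is known in other bandit problems [10, 12, 6, 14]. Like the algorithm of Hadiji [6], ours tends to search most thoroughly at the start. The spine construction in Section 5 is the classical size-biased Galton–Watson tree [8, 13]. Logarithmic overheads due to noise are also known to be necessary for graph connectivity with noisy queries [16].

### 1.1 Preliminaries

We use the model of [15]. The algorithm is given a finite rooted tree $\mathcal T$ with leaf set $X$. After contracting chains, we may assume that each internal node $v$ has $\deg(v)\ge2$ children. Playing arm $x\in X$ returns an independent payoff in $[0,1]$ with unknown mean $\mu(x)$. Let $\mu^*=\max_x\mu(x)$ and $\Delta(x)=\mu^*-\mu(x)$. If $x_t$ is the arm played in round $t$, the regret is
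$$R(T)=\mathbb E\sum_{t=1}^T\Delta(x_t).$$
The horizon $T\ge2$ is known until Section 6. Logarithms are natural unless a base is shown.

Let $\mathcal T(v)$ be the subtree rooted at $v$ and $X(v)$ its set of leaves. Its *width* is $\mathtt W(v)=\max_{x,y\in X(v)}|\mu(x)-\mu(y)|$. A *random sample* from $v$ is the leaf reached from $v$ by repeatedly moving to a uniformly random child. Write $\mathcal P(u|v)$ for the probability that this walk visits $u$. Let $\mu(v)$ be the expected payoff of the sample, and let $\Delta(v)=\mu^*-\mu(v)$. Thus $\mu(v)$ is the average of $\mu$ over the children of $v$.

**Definition 1.1** (zooming dimension and quality [15])**.** Let $X_\delta=\{x:\Delta(x)\le\delta\}$.[^1] Let $N^{\rm cov}(\delta)$ be the least number of subtrees of width at most $\delta/8$ that cover $X_\delta$. An instance has *zooming dimension* at most $d\geq 0$, with multiplier $c\ge1$, if
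$$N^{\rm cov}(\delta)\le c\,\delta^{-d}\qquad\text{for all }\delta\in(0,1].\tag{1}$$
It has *quality* at least $q$ if, whenever $X(v)$ contains an optimal arm, there are $u,u'\in\mathcal T(v)$ with
$$\mathcal P(u|v)\ge q,\qquad\mathcal P(u'|v)\ge q,\qquad|\mu(u)-\mu(u')|\ge\tfrac12\mathtt W(v).\tag{2}$$
We write $\mathcal C(c,d,q)$ for the class of instances, on arbitrary finite trees, with both properties.

Quality exceeds $1/2$ only if $\mu$ is constant, so we take $q\le1/2$.

## 2 Statement of results

All our upper bounds have the form
$$R(T)\le C_0\,(c\,K\log T)^{1/(d+2)}\;T^{1-1/(d+2)},\tag{3}$$
where $C_0$ is an absolute constant. The algorithm is never given $c$ or $d$. The main theorem of [15] is a bound of this form with $K=\frac{\mathtt{deg}}q\log|X|$, for known $q$. Our first result settles that setting.

**Theorem 2.1** (Known quality)**.**

(a) *Given $q$, our algorithm* `ProfileZoom` *satisfies (3) with $K=4/q$ on $\mathcal C(c,d,q)$, for all $c$ and $d$.*

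(b) *Fix $c\ge1$, $d>0$ and $q\le1/16$. For all sufficiently large $T$ and every algorithm, some instance in $\mathcal C(c,d,q)$ on a binary tree has*
$$R(T)\ge\Omega\big(\sqrt{\min(d,1)}\big)\cdot\Big(\frac{c\log T}{q}\Big)^{1/(d+2)}\,T^{1-1/(d+2)},$$
*where $\Omega(\cdot)$ hides an absolute constant.*

When the quality is unknown, a guarantee must specify a value of $K$ for each level of quality.

**Definition 2.2.** A *profile* is a non-decreasing sequence $\mathbf K=(K_1,K_2,\dots)$ in $[1,\infty]$ with $K_1<\infty$. Its *load* is
$$\Lambda(\mathbf K)=\sum_{i\ge1}\frac{2^i}{\sqrt{K_1K_i}}.$$

The entry $K_i$ is the promise made for quality $2^{-i}$. An infinite entry promises nothing and adds nothing to the load.

**Theorem 2.3** (Main result)**.** *Let $\mathbf K$ be a profile.*

(a) *If $\Lambda(\mathbf K)\le1$, then* `ProfileZoom`$(T,\mathbf K)$ *satisfies (3) with $K=K_i$ on $\mathcal C(c,d,2^{-i})$, simultaneously for all $c$, $d$ and $i$.*

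(b) *Suppose that for infinitely many $T$, some algorithm has $R(T)\le\sqrt{cK_iT\log T}$ on $\mathcal C(c,0,2^{-i})$, simultaneously for all $c$ and $i$. Then $\Lambda(\mathbf K)$ is at most an absolute constant.*

Multiplying a profile by $\lambda\geq 1$ divides its load by $\lambda$. So the two parts match up to an absolute constant factor in regret, and a profile is attainable up to some constant exactly when $\sum_i2^i/\sqrt{K_i}<\infty$.

In particular, the algorithm can be run with a guess $p$ for the quality, and the guess may be wrong.

**Corollary 2.4.** *For all $p\in(0,\frac12]$ and $\alpha\in(0,1]$ there is an algorithm, given neither $T$ nor $q$, that satisfies (3) on every class $\mathcal C(c,d,q)$ and for every $T\ge2$, with*
$$K=O(1/\alpha)\times\begin{cases}1/p&\text{if }q\ge p,\\[2pt](p/q^2)\,\log_2^{2+\alpha}(2p/q)&\text{if }q<p.\end{cases}$$
*No algorithm has this guarantee with exponent $2$ in place of $2+\alpha$, whatever the leading constant.*

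**Discussion.** Fix $\alpha$. If $p\le q$, which is the hypothesis of [15], Corollary 2.4 saves the factor $\mathtt{deg}\cdot\log|X|$. If $p>q$, the theorem of [15] does not apply, while our bound keeps the optimal dependence on $T$. Taking $p=1/2$ requires no information about the instance. By comparison, the variant for unknown quality in [15, Eq. (17)] loses a factor $T^{\beta/(d+2)}$, for a chosen $\beta\in(0,1)$, and applies only when $T\ge q^{-1/\beta}$.

Our upper bounds use (2) only at the ancestors of a single optimal arm, and do not rely on the analysis in [15]. Our lower bounds satisfy Definition 1.1 in full.

Theorem 2.1(b) proves the conjecture in [15, Section 6] that worst-case regret depends on quality even when the zooming dimension is low. It also shows that the $\log T$ term in (3) cannot be removed.

## 3 Main algorithm

`ProfileZoom`$(T,\mathbf K)$ runs in *phases* $j=0,1,2,\dots$, with *scales* $w_j=(3/4)^j$. Each phase consists of *stages*, and each stage tests a set $F$ of nodes with disjoint subtrees. Let $L=\log T$ and $A=2\cdot10^4$. For a scale $w$ and an integer $k\ge1$, define the *resolution*
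$$i(w,k)=\max\Big\{i\ge1:\;K_i\le\frac{Tw^2}{kL}\Big\},\tag{4}$$
with $i(w,k)=1$ if the set is empty. The set is finite because a finite load forces $K_i\to\infty$. Note that $i(w,k)$ is non-increasing in $k$. A test of $v$ at resolution $i$ examines the nodes in
$$\mathcal T_i(v)=\{u\in\mathcal T(v):\mathcal P(u|v)\ge2^{-i}\}.$$

The algorithm maintains a lower confidence bound $M$ on $\mu^*$. Initially $M=0$ and $F=\{\text{root}\}$. A counter $k$ is reset to $0$ at the start of every phase. In phase $j$, with $w=w_j$, a stage has four steps.

- **(S1)** Increase $k$ by $|F|$ and set $i=i(w,k)$.
- **(S2)** For $m=\lceil A\,2^i|F|L/w^2\rceil$ rounds, draw $v\in F$ uniformly at random and play a random sample from $v$.
- **(S3)** For $v\in F$ and $u\in\mathcal T_i(v)$, let $\hat\mu(u)$ be the average payoff in those rounds of this stage whose arm was in $X(u)$, or $0$ if there were none. Set
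$$\hat{\mathtt W}(v)=\max_{u,u'\in\mathcal T_i(v)}|\hat\mu(u)-\hat\mu(u')|,\qquad M\leftarrow\max\Big(M,\ \max_{v\in F}\hat\mu(v)-0.01w\Big).$$
- **(S4)** For each $v\in F$: *drop* $v$ if $\hat\mu(v)<M-1.01w$; otherwise *split* $v$ if $\hat{\mathtt W}(v)\ge0.35w$; otherwise *keep* $v$. Replace $F$ by the set of all children of the nodes just split.

The phase ends when $F$ is empty. The nodes kept during the phase then form the first set $F$ of the next phase. If no node was kept, the algorithm plays random samples from the root from then on. It stops after round $T$, possibly in the middle of a stage.

We call a node *active* if it is in $F$ or has been kept in the current phase. Active nodes have disjoint subtrees. A tested node *survives* if it is split or kept. A leaf is never split, since its width estimate is zero.

**Implementation details.** A stage stores statistics only for the sets $\mathcal T_i(v)$, $v\in F$. Each such set is a tree that contains either all or none of the children of each of its nodes. It has at most $2^i$ leaves, and hence fewer than $2^{i+1}$ nodes. So the number of estimates in a stage is at most
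$$2^{i+1}|F|\le m.\tag{5}$$

## 4 Analysis: proof of Theorem 2.3(a)

Fix an instance in $\mathcal C(c,d,2^{-i^*})$ with $K_{i^*}<\infty$, and fix an optimal arm $x^*$. Let
$$\varepsilon=\big(13\,c\,K_{i^*}L/T\big)^{1/(d+2)},\qquad k_{\max}=\lfloor13\,c\,\varepsilon^{-d}\rfloor.$$
We must show that $R(T)=O(\varepsilon T)$, so we may assume $\varepsilon<1$. Let $J$ be the first index with $w_J<\varepsilon$. Since $K_{i^*}k_{\max}L\le\varepsilon^2T$,
$$K_{i^*}\le\frac{Tw_j^2}{kL}\qquad\text{for all }j<J\text{ and }k\le k_{\max}.\tag{6}$$

**Definition 4.1.** An execution is *clean* if, in every completed stage, all estimates in (S3) satisfy $|\hat\mu(u)-\mu(u)|\le0.01w$, where $w$ is the scale of that stage.

**Lemma 4.2.** *An execution fails to be clean with probability at most $3/T$.*

*Proof.* Condition on the history before a stage. This determines $F$, $i$, $m$, and whether the stage will be completed. Suppose it will, and fix $v\in F$ and $u\in\mathcal T_i(v)$. The rounds of the stage are i.i.d. Each lands in $X(u)$ with probability at least $2^{-i}/|F|$, and conditionally on this its payoff has mean $\mu(u)$.

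The number $n$ of such rounds has mean at least $AL/w^2$. By the Chernoff bound, $n<AL/(2w^2)$ with probability at most $e^{-AL/8}\le T^{-2}$. Given any value $n\ge AL/(2w^2)$, Hoeffding's inequality shows that the error exceeds $0.01w$ with probability at most $2e^{-AL/10^4}=2T^{-2}$.

By (5), the stage fails with conditional probability at most $3mT^{-2}$. The lengths of the completed stages sum to at most $T$. $\square$

In a clean execution the following facts hold after every completed stage.

- **(P1)** A node split at scale $w$ has $\mathtt W(v)\ge0.33w$.
- **(P2)** A node that survives at scale $w$ has $\Delta(v)\le\mu^*-M+1.02w$, where $M$ is the value used in (S4).
- **(P3)** Some active node has $\mu(v)\ge M$. In particular $M\le\mu^*$, and every completed phase keeps a node.

The first two are immediate from (S4). Property (P3) holds initially. If (S3) raises $M$, the node responsible has $\mu(v)\ge M$. A node with $\mu(v)\ge M$ is never dropped, and if it is split then one of its children has mean at least $\mu(v)$. So (P3) is preserved.

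The next lemma counts children directly, and is the reason our bound does not involve the degree.

**Lemma 4.3.** *Let $w\in(0,1]$, and let $S$ be a set of nodes $v$ with $\Delta(v)\le2.04w$.*

(a) *If every node in $S$ has width at least $0.33w$, then $\sum_{v\in S}\deg(v)\le12\,cw^{-d}$.*

(b) *If the nodes in $S$ have disjoint subtrees, and all their proper ancestors have width at least $0.33w$, then $|S|\le cw^{-d}$.*

*Proof.* Let $\delta=2.5w$, and let $Z$ be the set of roots of a smallest cover of $X_\delta$ by subtrees of width at most $\delta/8$. Note that $\delta/8<0.33w$. Applying (1) at $\min(\delta,1)$ gives $|Z|\le cw^{-d}$.

For part (a), fix $v\in S$. By Markov's inequality, a random sample from $v$ lies in $X_\delta$ with probability at least $1-2.04/2.5>1/6$. Any $z\in Z$ whose subtree meets $\mathcal T(v)$ is a proper descendant of $v$, because $\mathtt W(z)<\mathtt W(v)$. Write $z\prec v$ for this relation. Then $\sum_{z\in Z,\,z\prec v}\mathcal P(z|v)\ge1/6$. Moreover, if $v$ is $s$ levels above $z$, then $\deg(v)\mathcal P(z|v)\le2^{1-s}$. Therefore
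$$\sum_{v\in S}\deg(v)\le6\sum_{z\in Z}\;\sum_{v:\,z\prec v}\deg(v)\,\mathcal P(z|v)\le12|Z|.$$

For part (b), each $v\in S$ has an arm of $X_\delta$ in its subtree. A node $z\in Z$ that covers this arm is too narrow to be a proper ancestor of $v$, so $z\in\mathcal T(v)$. Disjointness gives $|S|\le|Z|$. $\square$

We can now show that the algorithm follows $x^*$ down to scale $\varepsilon$.

**Lemma 4.4.** *In a clean execution, the following hold at the start of each phase $j\le J$ that is reached:*

(a) *$|F|\le cw_j^{-d}$;*

(b) *$M\ge\mu^*-1.02w_j$;*

(c) *some $v\in F$ has $x^*\in X(v)$ and $\mathtt W(v)\le w_j$.*

*Moreover, the counter never exceeds $k_{\max}$ in a phase $j<J$.*

*Proof.* Parts (a)–(c) are trivial for $j=0$. Assume them for some $j<J$, and let $w=w_j$. As $M$ never decreases, (b) and (P2) imply that every survivor of phase $j$ has $\Delta(v)\le2.04w$.

The counter counts the initial nodes of the phase and the children of nodes split in it. By (a), (P1) and Lemma 4.3(a), it is at most $13cw^{-d}$, and hence at most $k_{\max}$. By (6), every stage of the phase has resolution at least $i^*$.

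Now suppose the phase is completed. Each proper ancestor of a kept node was split at some scale that is at least $w$. So (P1) and Lemma 4.3(b) give (a) for $j+1$.

Consider a tested node $v$ with $x^*\in X(v)$ and $\mathtt W(v)\le w$. It survives, because $\hat\mu(v)\ge\mu^*-1.01w\ge M-1.01w$. If it is split, its child containing $x^*$ has the same two properties and is tested next. Starting from (c), we therefore reach such a node $v$ that is kept. Its test had resolution at least $i^*$, so it examined a pair $u,u'$ satisfying (2). Hence
$$\mathtt W(v)\le2\big(\hat{\mathtt W}(v)+0.02w\big)<0.74w<w_{j+1},$$
which is (c) for $j+1$. Finally, $M\ge\mu(v)-0.02w\ge\mu^*-0.76w\ge\mu^*-1.02w_{j+1}$, which is (b). $\square$

**Proof of Theorem 2.3(a).** Let $g_t$ be the conditional expectation of $\Delta(x_t)$ given the earlier rounds, so that $R(T)=\mathbb E\sum_tg_t$. During a stage, $g_t$ is the average of $\Delta(v)$ over $v\in F$. Executions that are not clean contribute at most $3$ to $R(T)$. We bound $\sum_t g_t$ in a clean execution.

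By (P2) and Lemma 4.4(b), the survivors of any phase $j$ have $\Delta(v)\le2.04\,w_{\min(j,J)}$. The first set $F$ of a phase $j\geq1$ consists of survivors of the previous phase. Each later set consists of all children of some survivors of the current phase, and the average of $\Delta$ over the children of $v$ is $\Delta(v)$. It follows that
$$g_t\le3\,w_{\min(j,J)}\qquad\text{throughout phase }j.\tag{7}$$
Thus the phases $j\ge J$ contribute at most $3\varepsilon T$ in total.

Now let $j<J$. A stage that raises the counter from $k'$ to $k''$ has length at most $2AL\,w_j^{-2}(k''-k')\,2^{i(w_j,k'')}$. Since $i(w_j,\cdot)$ is non-increasing, phase $j$ has length at most $2AL\,w_j^{-2}\sum_{k\le k_{\max}}2^{i(w_j,k)}$. By (7), the phases $j<J$ contribute at most
$$6AL\sum_{k=1}^{k_{\max}}\;\sum_{j<J}\frac{2^{i(w_j,k)}}{w_j}.\tag{8}$$

Fix $k$ and group the phases by their resolution. By (6) the set in (4) is non-empty, so $i(w_j,k)=i$ implies $1/w_j\le\sqrt{T/(K_ikL)}$. The numbers $1/w_j$ grow geometrically with ratio $4/3$, so any finite set of them sums to at most four times its largest element. Using $\Lambda(\mathbf K)\le1$,
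$$\sum_{j<J}\frac{2^{i(w_j,k)}}{w_j}\le4\sqrt{\frac T{kL}}\;\sum_{i\ge1}\frac{2^i}{\sqrt{K_i}}\le4\sqrt{\frac{K_1T}{kL}}.$$
Summing over $k$, we see that (8) is at most $48A\sqrt{K_1k_{\max}LT}\le48A\,\varepsilon T$, because $K_1\le K_{i^*}$. Altogether $R(T)\le(48A+3)\varepsilon T+3$. Since $\varepsilon T\ge1$, this proves (3). $\square$

## 5 Lower bounds: proofs of Theorems 2.1(b) and 2.3(b)

In this section payoffs are Bernoulli and the taxonomy is a complete binary tree. We identify nodes with binary strings.

Fix an integer $b\ge2$. A *twig* at node $v$ is a downward path of $b+1$ edges starting at $v$. Its last node is the *marker*, and the sibling of the marker is the *twin*. The siblings of the $b$ interior nodes of the path are the *slots* of the twig. The subtrees of the marker, the twin and the slots partition $X(v)$.

A *gadget* $\tau$ at node $\rho$ is built by declaring $\rho$ to be a slot and then, finitely many times, filling an empty slot with a twig. Let $|\tau|$ be the number of twigs. There are $(b-1)|\tau|+1$ empty slots. The markers, twins and empty slots are the *pieces* of $\tau$. There are $(b+1)|\tau|+1$ pieces, and their subtrees partition $X(\rho)$. A gadget with at most $N$ pieces fits in a subtree of height $N$.

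At scale $w\le1/12$, a gadget assigns expected payoff $\frac12-w$ to the arms below markers, and $\frac12-3w$ to all other arms in $X(\rho)$. A *planted* gadget has at least one twig and one distinguished empty slot, the *target*, whose arms have expected payoff $\frac12+w$ instead. A gadget without a target is *plain*.

The key lemma says that an algorithm which finds targets must also spend a long time in plain gadgets.

**Lemma 5.1.** *Let $a=2^{-40}$. Fix $b\ge2$ and $\gamma>0$. For all sufficiently large $T$ and all integers $N\ge T^\gamma$, there is a distribution $D_{b,N}$ on plain gadgets with at most $N$ pieces that has the following property.*

*Fix $w\le1/12$, a node $\rho$ of height at least $N$, and the payoffs outside $X(\rho)$. Suppose that, for every planted gadget at $\rho$ with at most $N$ pieces, an algorithm plays an arm of the target within $T$ rounds with probability at least $1/2$. Let $n(\tau)$ be its expected number of plays in $X(\rho)$ under the plain gadget $\tau$. Then*
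$$\mathbb E_{\tau\sim D_{b,N}}\,n(\tau)\ \ge\ a\,\frac{N\,2^b\log N}{w^2}.$$

*Proof.* The proof also considers gadgets too deep for the tree. To define their payoffs, pad each arm with infinitely many zeros, and say that an arm is in $X(v)$ if its padded string begins with $v$. The hypothesis is applied only to gadgets that fit.

**Step 1: a critical random gadget.** Let $Q$ be the law of the gadget in which each slot is independently filled with probability $1/b$, by a uniformly random twig. This branching process is critical, so the gadget is finite almost surely. There are $\frac1{(b-1)s+1}\binom{bs}s$ full $b$-ary trees with $s$ internal nodes. For $s\ge1$, Stirling's bounds give $\binom{bs}sb^{-s}(1-1/b)^{(b-1)s}\le\sqrt{b/(2\pi s(b-1))}\le s^{-1/2}$. Hence
$$Q(|\tau|=s)\le\frac1{b\,s^{3/2}},\qquad Q(|\tau|\ge s)\le\frac3{b\sqrt s},\qquad\mathbb E_Q\min(|\tau|,s)\le\frac{6\sqrt s}b,\tag{9}$$
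where the second and third bounds follow by summation. Set
$$z=\Big\lfloor\sqrt{N/(2^{29}b)}\Big\rfloor,\qquad\ell=64z,\qquad N_1=z^2,\qquad N_2=(256\ell)^2,$$
$$r=\lceil\log_2(16T)\rceil,\qquad\lambda=\log(\ell/r).$$
For large $T$ we have $\ell\ge\max(b,r)$, $\ bz^2\ge2^{-30}N$, and $\lambda\ge\max(8,\frac14\log N)$. A gadget with at most $N_2$ twigs has at most $2bN_2\le N$ pieces.

Let $\chi(\tau)$ be the indicator of $N_1\le|\tau|\le N_2$. Define $D_{b,N}$ as $Q$ conditioned on $\chi=1$.

**Step 2: a random planted gadget.** Put $v_0=\rho$. For $h=0,\dots,2\ell-1$, fill $v_h$ with a uniformly random twig, choose $v_{h+1}$ uniformly among its $b$ slots, and grow independent $Q$-gadgets in the other $b-1$ slots. Make $v_{2\ell}$ the target, and call the result $\omega$. Let $\tau_h$ be the plain gadget obtained from $\omega$ by emptying the slot $v_h$. In the rest of the proof, $\Pr$ and unsubscripted $\mathbb E$ refer to this construction.

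Take a gadget $\tau$ and an empty slot $v$ that is reached from $\rho$ through $h\le\ell$ twigs. Then
$$\Pr[(\tau_h,v_h)=(\tau,v)]=\frac{Q(\tau)}{1-1/b}.$$
Indeed, the $h$ choices of a slot contribute $b^{-h}$, as do the $h$ decisions to fill these twigs' starting slots under $Q$. The only unmatched factor is the probability under $Q$ of leaving $v$ empty. So for every $f\ge0$,
$$\sum_{h=1}^\ell\mathbb E f(\tau_h,v_h)\le2\sum_{\tau:\,|\tau|\ge1}Q(\tau)\sum_{\text{empty slots }v\text{ of }\tau}f(\tau,v).\tag{10}$$
A gadget with $s\ge1$ twigs has at most $bs$ empty slots. Hence (9) and (10) give
$$\sum_{h=1}^\ell\Pr[|\tau_h|<N_1]\le2\sum_{1\le s<N_1}s^{-1/2}\le4z=\ell/16.\tag{11}$$
The gadget $\omega$ consists of $2\ell$ twigs and $2\ell(b-1)$ gadgets drawn from $Q$. By (9), $\mathbb E\min(|\omega|,N_2)\le14\ell\sqrt{N_2}$. Markov's inequality gives
$$\Pr[|\omega|>N_2]\le14/256<1/16.\tag{12}$$

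**Step 3: the algorithm must distinguish $\omega$ from its truncations.** Let $P_h$ and $P_\omega$ be the laws of the $T$-round history under $\tau_h$ and $\omega$. Let $V_h$ be the event that some arm of $X(v_h)$ is played. For $1\le h\le\ell$, let $E_h=V_h\setminus V_{h+r}$. The events $V_h$ are decreasing, so any history lies in at most $r$ of the events $E_h$. Therefore
$$\sum_{h=1}^\ell P_\omega(E_h)\le r.\tag{13}$$

We show that, in contrast, $E_h$ has constant probability under $P_h$ on average. The payoffs of $\tau_h$ and $\omega$ agree outside $X(v_h)$, so $P_h(V_h)=P_\omega(V_h)\ge P_\omega(V_{2\ell})$. By hypothesis this is at least $1/2$ when $|\omega|\le N_2$. Hence
$$\chi(\tau_h)P_h(E_h)\ \ge\ \tfrac12-\mathbf 1\{|\omega|>N_2\}-\mathbf 1\{|\tau_h|<N_1\}-P_h(V_{h+r}).$$
Given $(\tau_h,v_h)$, the law $P_h$ is fixed, and each fixed arm lies in $X(v_{h+r})$ with probability at most $b^{-r}\le2^{-r}$. So $\mathbb EP_h(V_{h+r})\le T2^{-r}\le1/16$. With (11) and (12), we obtain
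$$\sum_{h=1}^\ell\mathbb E\big[\chi(\tau_h)P_h(E_h)\big]\ge\ell/4.\tag{14}$$

The variational inequality $\mathrm{KL}(P\|P')\ge\mathbb E_Pf-\log\mathbb E_{P'}e^f$, with $f=\lambda\mathbf 1_E$, implies $\mathrm{KL}(P\|P')\ge\lambda P(E)-e^\lambda P'(E)$ for any event $E$. By (13) and (14),
$$\sum_{h=1}^\ell\mathbb E\big[\chi(\tau_h)\,\mathrm{KL}(P_h\|P_\omega)\big]\ \ge\ \frac{\lambda\ell}4-e^\lambda r\ =\ \ell\Big(\frac\lambda4-1\Big)\ \ge\ \frac{\lambda\ell}8.\tag{15}$$

**Step 4: each play reveals little.** Condition on $(\tau_h,v_h)$ with $h\le\ell$, and fix an arm $x\in X(v_h)$. Its payoffs under $\tau_h$ and $\omega$ differ only if it lies below the target or below a marker of $\omega$. The first event has probability at most $2^{-\ell}\le2^{-b}$.

For the second event, follow $x$ downward. At each twig it meets, $x$ falls below the marker with probability $2^{-b-1}$. It enters another filled slot with probability at most $1-(1-1/b)^2\le3/4$. So it lies below some marker with probability at most $4\cdot2^{-b-1}$. In total, the two payoffs differ with probability at most $3\cdot2^{-b}$.

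The two expected payoffs lie in $[\frac14,\frac34]$ and differ by at most $4w$. So the corresponding Bernoulli divergence is at most $\frac{16}3(4w)^2\le86w^2$. By the chain rule [11, Lemma 15.1], $\mathrm{KL}(P_h\|P_\omega)$ is the sum of these divergences over arms, weighted by their expected numbers of plays under $P_h$. Write $n(\tau,v)$ for the expected number of plays in $X(v)$ under $\tau$. Then
$$\mathbb E\big[\mathrm{KL}(P_h\|P_\omega)\mid\tau_h,v_h\big]\le258\,w^22^{-b}\,n(\tau_h,v_h).$$
Empty slots have disjoint subtrees, so $\sum_vn(\tau,v)\le n(\tau)$. By (10) and (9), the left side of (15) is at most
$$516\,w^22^{-b}\sum_\tau Q(\tau)\chi(\tau)\,n(\tau)\ \le\ 516\,w^22^{-b}\cdot\frac3{bz}\cdot\mathbb E_{\tau\sim D_{b,N}}n(\tau).$$
Comparing with (15) gives $\mathbb E_{\tau\sim D_{b,N}}n(\tau)\ge bz^2\lambda2^b/(200w^2)\ge aN2^b\log N/w^2$. $\square$

We now assemble gadgets into problem instances. Fix $G<N$, integers $b_1,\dots,b_G\ge2$, and scales with $w_1\le1/12$ and $w_{g+1}\le w_g/8$. (These scales are unrelated to those of Section 3.) In the binary tree of height $G+N$, let $y_g$ be the node $1^{g-1}$. Its children are $\rho_g=1^{g-1}0$ and $y_{g+1}$.

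For each $g\le G$, place at $\rho_g$ a gadget with parameter $b_g$, scale $w_g$, and at most $N$ pieces. Give the arms below $y_{G+1}$ expected payoff $1/2$.

**Lemma 5.2.** (a) *If all gadgets are plain, the instance is in $\mathcal C(4N,0,1/2)$, and every arm in gadget $g$ has $\Delta(x)\ge w_g$.*

(b) *If gadget $g$ is planted and the others are plain, the instance is in $\mathcal C(4N,0,2^{-b_g-2})$, and every arm outside the target has $\Delta(x)\ge w_g$.*

*Proof.* The claims about $\Delta$ are immediate.

To check (1), fix $\delta$. A plain gadget with scale greater than $\delta$ does not meet $X_\delta$. A gadget with scale at most $\delta/32$ has width at most $\delta/8$, so one subtree covers it. At most three gadgets remain: the planted one, and two with scales in $(\delta/32,\delta]$. Cover these by their pieces, and add $\mathcal T(y_{G+1})$. This gives $N^{\rm cov}(\delta)\le3N+G+1\le4N$.

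Condition (2) is trivial at nodes of width zero. Consider $y_f$, where $f\le G$ in case (a) and $f<g$ in case (b). Its width is at most $3w_f+w_f/8$. Each marker has a twin of the same sampling probability, so $\mu(\rho_f)\le\frac12-2w_f$. Also $\mu(y_{f+1})\ge\frac12-\frac38w_f$. Thus the means of the two children of $y_f$ differ by at least $\frac{13}8w_f\ge\frac12\mathtt W(y_f)$, and (2) holds at $y_f$ with $q=1/2$. This completes case (a).

In case (b), it remains to check $y_g$ and the proper ancestors of the target inside gadget $g$. Each of them has width at most $4w_g$. Each has a marker and its twin at most $b_g+2$ levels below it, and their means differ by $2w_g$. $\square$

In case (b), an algorithm with regret at most $w_gT/2$ must play an arm of the target with probability at least $1/2$. This is how we verify the hypothesis of Lemma 5.1.

**Proof of Theorem 2.1(b).** Use one gadget, with $b=\lfloor\log_2(1/q)\rfloor-2\ge2$. Then $2^{-b-2}\ge q$ and $2^b\ge1/(8q)$. Let $\theta=d/(d+2)$ and
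$$\varepsilon=\Big(\frac{a\,\theta\,c\log T}{qT}\Big)^{1/(d+2)},\qquad w=\frac\varepsilon{32},\qquad N=\lfloor c\varepsilon^{-d}\rfloor-1.$$
For large $T$ we have $\varepsilon\le1$ and $N\ge c\varepsilon^{-d}/2\ge T^{\theta/2}$.

Every planted instance lies in $\mathcal C(c,d,q)$. Its quality is at least $q$ by Lemma 5.2. For $\delta\le\varepsilon$ we have $N^{\rm cov}(\delta)\le N+1\le c\delta^{-d}$. For $\delta\ge\varepsilon$ we have $N^{\rm cov}(\delta)=1$, since the root has width $4w=\varepsilon/8$.

Suppose an algorithm had regret at most $wT/2$ on all these instances. Lemma 5.1 would give
$$T\ \ge\ a\,\frac{N2^b\log N}{w^2}\ \ge\ \frac{32\,a\,\theta\,c\log T}{q\,\varepsilon^{d+2}}\ =\ 32T,$$
a contradiction. So some instance has $R(T)>\varepsilon T/64$. The result follows from $(a\theta)^{1/(d+2)}\ge\sqrt{a\theta}$ and $\theta\ge\min(d,1)/3$. $\square$

**Proof of Theorem 2.3(b).** The terms $i\le3$ contribute at most $14$ to the load. Let $I$ be any non-empty finite set of indices $i\ge4$ with $K_i<\infty$. It suffices to show that $\sum_{i\in I}2^i/\sqrt{K_i}=O(\sqrt{K_1})$, with an absolute constant.

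We first pass to indices whose values $K_i$ are well separated. Group the indices in $I$ by $\lfloor\log_{64}K_i\rfloor$. The largest index in a group accounts for at least $1/16$ of that group's sum. Keep these largest indices from either the even or the odd groups, whichever gives the larger total. We obtain $i_1>\dots>i_G$ with $K_{i_{g+1}}\le K_{i_g}/64$ and
$$\sum_{g=1}^G\frac{2^{i_g}}{\sqrt{K_{i_g}}}\ \ge\ \frac1{32}\sum_{i\in I}\frac{2^i}{\sqrt{K_i}}.\tag{16}$$

Take a large $T$ for which the assumed algorithm exists, and set
$$N=\lceil\sqrt T\rceil,\qquad c=4N,\qquad b_g=i_g-2,\qquad w_g=2\sqrt{cK_{i_g}\log T/T}.$$
Then $w_{g+1}\le w_g/8$. For large $T$ we also have $w_1\le1/12$ and $G<N$.

Draw the $G$ gadgets independently from the distributions $D_{b_g,N}$. Fix $g$ and condition on the other gadgets. If gadget $g$ is replaced by any planted gadget with at most $N$ pieces, the instance lies in $\mathcal C(c,0,2^{-i_g})$, so the algorithm has regret at most $w_gT/2$. Hence Lemma 5.1 applies. On the random plain instance, the expected number of plays in gadget $g$ is at least $aN2^{b_g}\log N/w_g^2$.

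Each of these plays costs at least $w_g$, and every plain instance lies in $\mathcal C(c,0,1/2)$. Therefore
$$\sqrt{cK_1T\log T}\ \ge\ \sum_{g=1}^G\frac{aN2^{b_g}\log N}{w_g}\ \ge\ \frac a{64}\sqrt{cT\log T}\;\sum_{g=1}^G\frac{2^{i_g}}{\sqrt{K_{i_g}}}.$$
With (16), this yields $\Lambda(\mathbf K)\le14+2^{11}/a$. $\square$

## 6 Choosing the profile and removing the horizon

**Proof of Theorem 2.1(a).** Let $i_0=\lceil\log_2(1/q)\rceil$. Set $K_i=2^{i_0+1}$ for $i\le i_0$, and $K_i=\infty$ otherwise. The load is less than $1$, and $K_{i_0}\le4/q$. Apply Theorem 2.3(a). $\square$

The profile does not depend on $T$, so the horizon can be removed by the usual restarts. Run `ProfileZoom` with horizons $2,4,8,\dots$ and a fixed profile. Round $T$ falls in a run whose horizon is at most $2T$, and cutting a run short cannot increase its regret. The exponent of $T$ in (3) is at least $1/2$, so the bounds for the runs sum to at most an absolute constant times the last one. After increasing $C_0$, Theorems 2.1(a) and 2.3(a) therefore hold for all $T\ge2$ at once.

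**Proof of Corollary 2.4.** Let $i_0=\lceil\log_2(1/p)\rceil$ and $\kappa=(3+2/\alpha)\,2^{i_0}$. Set
$$K_i=\kappa\quad(i\le i_0),\qquad K_{i_0+s}=\kappa\,4^ss^{2+\alpha}\quad(s\ge1).$$
The load is at most $\kappa^{-1}2^{i_0}\big(2+\sum_{s\ge1}s^{-1-\alpha/2}\big)\le1$. Apply Theorem 2.3(a), with restarts, at $i=\lceil\log_2(1/q)\rceil$. If $q\ge p$ then $i\le i_0$, and otherwise $i-i_0\le\log_2(2p/q)$. This gives the stated bounds.

A guarantee with exponent $2$ would imply the hypothesis of Theorem 2.3(b) for the profile $K_i=C\,4^ii^2$, with some constant $C$. That profile has infinite load. $\square$

## 7 Conclusions

We have determined the optimal factor $K$ in the regret bound for Taxonomy MAB. It is $\Theta(1/q)$ when the quality is known. When the quality is unknown, the attainable guarantees are exactly the profiles of bounded load.

Two questions remain. First, our lower bounds use trees whose height is polynomial in $T$, and the logarithmic term might be improvable on shallow trees. Second, Theorem 2.3(b) concerns guarantees that hold uniformly in $c$ and $d$, as the guarantee of [15] does, and its proof uses $d=0$ with a large multiplier. An algorithm designed for one fixed pair $(c,d)$ might pay less for not knowing the quality.

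## Footnotes

[^1]: This is the set used in the analysis of [15] (Section 4 and Lemma 4.4(c) there) and in [2]. Definition 1.1 of [15] leaves out the optimal arms. If the optimal arm is unique, the two covering numbers differ by at most one.

## References

[1] S. Bubeck, R. Munos, G. Stoltz, and C. Szepesvári. X-armed bandits. *JMLR*, 12, 2011.

[2] A. D. Bull. Adaptive-treed bandits. *Bernoulli*, 21(4):2289–2307, 2015.

[3] K. Eldowa, T. Rahier, A. Cablant, P. Mertikopoulos, and P. Gaillard. Leveraging similarities in multi-armed bandits. arXiv:2606.23414, 2026.

[4] E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.

[5] J.-B. Grill, M. Valko, and R. Munos. Black-box optimization of noisy functions with unknown smoothness. In *NIPS*, 2015.

[6] H. Hadiji. Polynomial cost of adaptation for X-armed bandits. In *NeurIPS*, 2019.

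[7] M. Jerge and S. Jana. Canopy: Exploiting piecewise smooth tree priors for multi-fidelity bandits. arXiv:2609.30017, 2026.

[8] H. Kesten. Subdiffusive behavior of random walk on a random cluster. *Ann. Inst. H. Poincaré Probab. Statist.*, 22(4):425–487, 1986.

[9] R. Kleinberg, A. Slivkins, and E. Upfal. Multi-armed bandits in metric spaces. In *STOC*, 2008.

[10] T. Lattimore. The Pareto regret frontier for bandits. In *NIPS*, 2015.

[11] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[12] A. Locatelli and A. Carpentier. Adaptivity to smoothness in X-armed bandits. In *COLT*, 2018.

[13] R. Lyons, R. Pemantle, and Y. Peres. Conceptual proofs of L log L criteria for mean behavior of branching processes. *Ann. Probab.*, 23(3):1125–1138, 1995.

[14] T. V. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. In *NeurIPS*, 2021.

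[15] A. Slivkins. Multi-armed bandits on implicit metric spaces. In *NIPS*, pages 1602–1610, 2011.

[16] Y. Gu, X. Li, and Y. Xu. Tight bounds for noisy computation of high-influence functions, connectivity, and threshold. arXiv:2502.04632, 2025.
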